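\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{A short proof of the fairness characterization of\\ top trading cycles in multi-center allocation problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multi-center allocation problems, in which preferences are strict and unrestricted, and each center has as many objects as agents and ranks only its own agents. \citet{CF} show that the top-trading-cycles mechanism (TTC) is the only mechanism satisfying \emph{strategy-proofness}, \emph{pair efficiency}, \emph{(weak) internal fairness}, and \emph{external fairness}. We give a short, self-contained proof (Theorem~\ref{thm}). Its uniqueness part uses one auxiliary preference per agent and invokes each property once. The contradiction comes from a single agent at a single profile, and the length of a trading cycle plays no role.

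The same induction yields their characterization by \emph{strategy-proofness} and \emph{procedural fairness} (Theorem~\ref{thm:pf}). A three-agent example shows that the \emph{center lower bound} cannot take the place of \emph{external fairness}.
\end{abstract}

\section{Introduction}

We consider the allocation of indivisible objects among agents who are grouped into centers, such as transplant programs or the departments of a firm. A center brings its own objects and has a priority order over its own members only. The model is due to \citet{EkiciMC}. When every center has one member, it is the housing market of \citet{SS}.

\citet{CF} ask which mechanisms are fair in this model. They propose \emph{internal fairness} to restrict envy within a center and \emph{external fairness} to restrict envy across centers. Their main theorem says that these two properties, \emph{strategy-proofness}, and \emph{pair efficiency} characterize TTC. It contains the housing-market theorem of \citet{Ekici}, which characterizes TTC by \emph{strategy-proofness}, \emph{pair efficiency}, and \emph{individual rationality}. In both results, the difficulty is that \emph{pair efficiency} concerns two agents, while a trading cycle may be long.

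\subsection{Overview of the paper}

Our proof treats cycles of all lengths alike. Fix a profile and list the objects in the order in which TTC assigns them. Give each agent one auxiliary preference: his TTC allotment first, and then the other objects in the order of the list.

We take the cycles one at a time. Call a member of the current cycle a \emph{loser} if the mechanism denies him his TTC allotment. A loser who switches to his auxiliary preference remains a loser, so we may assume that all losers have switched. Now look at the loser whose object comes latest in the list. If this object belongs to the cycle, then he and its intended recipient want to swap. If it does not, then he envies the holder of an object of his own center, and fairness fails.

\subsection*{Organization}

Section~\ref{sec:lit} compares this argument with earlier ones and gives the sources of its ingredients. Section~\ref{sec:model} sets out the model, and Section~\ref{sec:result} proves the two characterizations. Section~\ref{sec:qr} discusses participation conditions, and Section~\ref{sec:con} concludes. Appendix~\ref{app} verifies that TTC has the required properties. No proof relies on an outside result.

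\section{Related literature}\label{sec:lit}

Theorems~\ref{thm} and~\ref{thm:pf} are Theorems~1 and~2 of \citet{CF}; our contribution is the proof. To prove Theorem~\ref{thm}, they choose a counterexample that minimizes, over all profiles, first the step and then the length of an unexecuted cycle. They treat one-agent cycles separately. For a longer cycle, they introduce four further reports for two adjacent agents and rerun TTC to find a shorter cycle that forms early enough. Our uniqueness argument has no minimization over cycle lengths, and it runs TTC only at the original profile.

\subsection*{Proofs for housing markets}

We know three proofs of the housing-market case: the original proof of \citet{Ekici}, the short proof of \citet{ES}, and the proof of \citet{GT}. We follow the account of the first two in \citet[Section~3.2]{GT}. All three have two stages. One stage uses \emph{strategy-proofness} to connect the problem to a profile at which each member of a cycle ranks his endowment second. Going around the cycle shows that, at this profile, either all members trade or none does. The other stage excludes the latter possibility through further deviations. For this, \citet{Ekici} shortens the cycle, \citet{ES} let one agent rank all objects of the cycle in cyclic order, and \citet{GT} use a backward induction along the cycle.

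Our proof has a single stage of deviations, even when specialized to housing markets (Remark~\ref{rem}). It needs neither the endowment-second profile, nor the all-or-none argument, nor any further deviation. Unlike \citet{GT}, we do not treat restricted preference domains.

\subsection*{Sources of the ingredients}

Preferences that put a target object first and follow a common order below it come from \citet[proof of Theorem~1]{DK}. So does the idea of finding a swap at the bottom of the common order. They use these to derive Pareto efficiency from \emph{pair efficiency} under Maskin monotonicity, which lets them change everyone's report. Monotonicity is not among our assumptions. The observation behind our proof is that only the losers' reports need to change, and that \emph{strategy-proofness} suffices for this.

Changing the report of an agent who fares worse than under TTC is a standard move in proofs of the theorem of \citet{Ma}; see \citet{Svensson} and \citet{Seth}. The induction hypothesis that earlier cycles are executed whatever the other agents report is also familiar, and is used by \citet{GT}. Our use of the two fairness properties adapts Claim~1 of \citet{CF}.

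\section{Model}\label{sec:model}

\subsection{Multi-center allocation problems}

Let $C$ be a finite set of \emph{centers}. A set $N$ of $n$ \emph{agents} and a set $O$ of $n$ \emph{objects} are partitioned as $(N_c)_{c\in C}$ and $(O_c)_{c\in C}$, where $|N_c|=|O_c|$ for each $c$. Center $c$ has a strict \emph{priority} order $\succ_c$ on $N_c$. We write $c(i)$ for the center of agent $i$, and say that $k$ \emph{outranks} $i$ if $c(k)=c(i)$ and $k\succ_{c(i)}i$.

An \emph{allocation} is a bijection $x:N\to O$. Agent $i$'s \emph{allotment} is $x_i$, and $x(S)=\{x_i\mid i\in S\}$ for $S\subseteq N$. Let $\mathcal R$ be the set of all linear orders on $O$. Agent $i$'s preference is $R_i\in\mathcal R$, with strict part $P_i$. We describe a preference by listing objects from best to worst.

\subsection{Mechanisms and their properties}

A \emph{mechanism} $f$ selects an allocation $f(R)$ at each profile $R\in\mathcal R^N$. At $f(R)$, agent $i$ \emph{envies} $j$ if $f_j(R)\mathbin{P_i}f_i(R)$, and agent $k$ \emph{depends} on $j$ if $f_j(R'_j,R_{-j})=f_k(R)$ for some $R'_j\in\mathcal R$. Each of the following properties is required at every $R\in\mathcal R^N$.

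\medskip
\noindent\textbf{Strategy-proofness}. $f_i(R)\mathbin{R_i}f_i(R'_i,R_{-i})$ for all $i\in N$ and $R'_i\in\mathcal R$.

\medskip
\noindent\textbf{Pair efficiency}. No two agents envy each other.

\medskip
\noindent\textbf{Internal fairness}. If $i$ outranks $j$, then $i$ does not envy $j$.

\medskip
\noindent\textbf{Weak internal fairness}. If $i$ outranks $j$ and $f_j(R)\in O_{c(i)}$, then $i$ does not envy $j$.

\medskip
\noindent\textbf{External fairness}. If $i$ envies $j$, $c(j)\neq c(i)$, and $f_j(R)\in O_{c(i)}$, then some agent who outranks $i$ depends on $j$.

\medskip
The last three properties are those of \citet{CF}, who take the idea of dependence from \citet{Morrill}.

\subsection{Top Trading Cycles}

The allocation $TTC(R)$ is computed in steps. At each step, every remaining agent points to his best remaining object, and every remaining object of $O_c$ points to the remaining agent of $N_c$ with the highest priority. Every agent on a cycle receives the object to which he points, and all cycles leave. A cycle takes equally many agents and objects from each center, so the arrows are always defined. A cycle exists as long as anyone remains, so the algorithm ends with an allocation.

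Three facts about each agent $i$ are immediate.
\begin{itemize}
\item[(T1)] He receives his best object among those present at the step at which he leaves.
\item[(T2)] Every agent who outranks him leaves at an earlier step.
\item[(T3)] His cycle contains an object $e_i\in O_{c(i)}$, namely the one that points to him.
\end{itemize}

\begin{proposition}\label{prop}
TTC satisfies \textbf{strategy-proofness}, \textbf{pair efficiency}, \textbf{internal fairness}, and \textbf{external fairness}.
\end{proposition}

The proof is in Appendix~\ref{app}.

\section{Main characterizations}\label{sec:result}

\subsection{Internal fairness and external fairness}

\begin{theorem}[\citealp{CF}]\label{thm}
TTC is the only mechanism on $\mathcal R^N$ that satisfies \textbf{strategy-proofness}, \textbf{pair efficiency}, \textbf{internal fairness}, and \textbf{external fairness}. The same holds with \textbf{weak internal fairness} in place of \textbf{internal fairness}.
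\end{theorem}

\subsubsection{Proof of Theorem~\ref{thm}}

By Proposition~\ref{prop}, only uniqueness remains. Let $f$ be \emph{strategy-proof}, \emph{pair efficient}, \emph{weakly internally fair}, and \emph{externally fair}. Fix $R$ and let $x=TTC(R)$. List the cycles in the order in which they leave, breaking ties arbitrarily, and number the agents $1,\dots,n$ cycle by cycle along this list. For each agent $i$, define the preference
\[
Q_i:\ x_i,\ x_1,\dots,x_{i-1},\ x_{i+1},\dots,x_n .
\]
For the set $A$ of agents in the first $t$ cycles, we prove the following by induction on $t$.
\begin{quote}
$H(A)$: if every $i\in A$ reports $R_i$, then $f$ assigns $x_i$ to every $i\in A$, whatever the other agents report.
\end{quote}
The statement $H(\emptyset)$ is vacuous, and $H(N)$ says that $f(R)=x$.

Assume $H(A)$, let $S$ be the set of agents in the next cycle, and suppose that $H(A\cup S)$ fails. At all profiles considered below, every $i\in A$ reports $R_i$. Hence
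\begin{equation}\label{eq}
\text{an agent receives an object of $x(A)$ if and only if he belongs to $A$.}
\end{equation}
Call $i\in S$ a \emph{loser} at a profile if $f$ does not assign him $x_i$ there.

\begin{claim}\label{claim}
There is such a profile $R'$ at which a loser exists and every loser $i$ reports $Q_i$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{claim}]
Start at a profile at which $H(A\cup S)$ fails. There every $i\in S$ reports $R_i$, and a loser exists. As long as some current loser $i$ does not report $Q_i$, change his report from $R_i$ to $Q_i$. By \eqref{eq}, his allotment before the change lies outside $x(A)$, so by (T1) it is worse than $x_i$ under $R_i$. By \emph{strategy-proofness}, he does not receive $x_i$ after the change. Thus a loser still exists, although the set of losers may have changed. No report is changed twice, so the process stops.
\end{proof}

Let $y=f(R')$. Among the losers at $R'$, let $i$ be the one whose allotment $y_i=x_m$ has the largest index $m$. Then $m\neq i$, and $m\notin A$ by \eqref{eq}.

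\medskip
\textbf{Case One}: $m\in S$. Since $i$ holds $x_m$, agent $m$ is a loser. So he reports $Q_m$ and envies $i$. By the choice of $i$, we have $y_m=x_\ell$ for some $\ell<m$. As $m\neq i$, the preference $Q_i$ ranks $x_\ell$ above $x_m$, so $i$ envies $m$. This contradicts \emph{pair efficiency}.

\medskip
\textbf{Case Two}: $m\notin S$. Then $m$ exceeds every index in $S$, so $Q_i$ ranks all of $x(S)$ above $y_i$. In particular, $i$ envies the agent $j$ who holds the object $e_i\in x(S)\cap O_{c(i)}$ of (T3). By \eqref{eq}, $j\notin A$, whereas by (T2) everyone who outranks $i$ is in $A$. If $c(j)=c(i)$, then $i$ therefore outranks $j$, which contradicts \emph{weak internal fairness}. If $c(j)\neq c(i)$, then by \emph{external fairness} some $k\in A$ depends on $j$. That is, $j$ can obtain $y_k=x_k\in x(A)$ by changing only his own report, which contradicts \eqref{eq}.

\medskip
Thus $H(A\cup S)$ holds, and Theorem~\ref{thm} follows. \qed

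\begin{remark}[Housing markets]\label{rem}
If each center has one member, then $e_i$ is agent $i$'s endowment, and in Case Two he ranks it above his allotment. \emph{Individual rationality} forbids exactly this. So Claim~\ref{claim} and Case One also prove the uniqueness part of the theorem of \citet{Ekici}. \hfill$\diamond$
\end{remark}

\subsection{Procedural fairness}

The rest of the main text is not needed for Theorem~\ref{thm}. We first apply the same induction to the second characterization of \citet{CF}.

Agent $i$'s \emph{trading opportunity set} $T_i(R)$ consists of the objects of $O_{c(i)}$ that are present at the step at which he leaves when TTC is run at $R$.\footnote{\citet{CF} define $T_i(R)$ by an algorithm in which only the top remaining agent of each center points. The definitions agree: only such agents can lie on a cycle, and no object of a center leaves while its top agent stays.}

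\medskip
\noindent\textbf{Procedural fairness}. At no $R$ are there agents $i_1,\dots,i_L$, with $L\geq1$, and objects $o_\ell\in T_{i_\ell}(R)$ such that $o_{\ell+1}\mathbin{P_{i_\ell}}f_{i_\ell}(R)$ for every $\ell$ (mod $L$).

\medskip
The proof below is valid whether or not these agents are required to come from distinct centers.

\begin{theorem}[\citealp{CF}]\label{thm:pf}
TTC is the only mechanism on $\mathcal R^N$ that satisfies \textbf{strategy-proofness} and \textbf{procedural fairness}.
\end{theorem}

\subsubsection{Proof of Theorem~\ref{thm:pf}}

TTC is \emph{strategy-proof} by Proposition~\ref{prop}. If it violated \emph{procedural fairness}, then by (T1) each $i_{\ell+1}$ would leave strictly before $i_\ell$ (mod $L$), which is impossible.

Conversely, let $f$ have both properties. Repeat the induction above, but let $Q_i$ rank $x_i$ first and, if $e_i\neq x_i$, rank $e_i$ second. The proof of Claim~\ref{claim} uses no property of $f$ other than \emph{strategy-proofness} and $H(A)$, and it does not use the form of $Q_i$. So it again provides a profile $R'$.

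We check that $e_i\in T_i(R')$ for each $i\in S$. By induction on the steps, TTC removes the cycles that make up $A$ at $R'$ exactly as at $R$. Indeed, suppose that this is so before some step. A remaining $k\in A$ prefers the remaining object $x_k$ to everything outside $x(A)$, so he points into $x(A)$. A remaining object of $x(A)$ is $e_k$ for a remaining $k\in A$, so by (T2) it points into $A$. The arrows from $A\cup x(A)$ therefore stay in this set and are the same in both runs, as required. Now, at $R'$, an object of $O_{c(i)}$ that leaves before $i$ is on the cycle of an agent who outranks $i$. That agent is in $A$, so the object is in $x(A)$. Hence $e_i\in T_i(R')$.

By \emph{procedural fairness} with $L=1$, each loser $i$ at $R'$ must receive $e_i$. His predecessor on the cycle, whose allotment at $x$ is $e_i$, is then also a loser. So every member $i$ of $S$ is a loser and reports $Q_i$. Each of them prefers $x_i$, which lies in his successor's trading opportunity set, to his allotment. This contradicts \emph{procedural fairness}. \qed

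\section{Relation to queuewise rationality}\label{sec:qr}

Let $r_i$ be one plus the number of agents who outrank $i$. \emph{Queuewise rationality} requires that $i$'s allotment always be at least as good as his $r_i$-th best object in $O_{c(i)}$. \citet{EkiciMC} characterizes TTC by this property, \emph{strategy-proofness}, and \emph{pair efficiency}.

Our argument gives the uniqueness part of this result after a change to Case Two. The members of $N_{c(i)}$ in $A$ are exactly those who outrank $i$, so $x(A)$ contains exactly $r_i-1$ objects of $O_{c(i)}$. Let $i$ deviate from $R'$ by ranking these objects first and $e_i$ next. \emph{Queuewise rationality} gives him one of these $r_i$ objects, and \eqref{eq} leaves only $e_i$. Since $Q_i$ ranks $e_i$ above $y_i$, this contradicts \emph{strategy-proofness}.

\subsection{The center lower bound}

The weaker \emph{center lower bound} requires only that $i$'s allotment be at least as good as his worst object in $O_{c(i)}$. TTC satisfies it by (T1) and (T3). Theorem~3 of \citet{CF}, whose proof is omitted there, asserts that it can replace \emph{external fairness} in Theorem~\ref{thm}. The following example shows that this assertion does not hold as stated.

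\begin{example}
Let $N_c=\{1,2\}$ with $1\succ_c2$, $O_c=\{a,b\}$, $N_{c'}=\{3\}$, and $O_{c'}=\{d\}$. Call a profile \emph{special} if agents $1$ and $3$ rank $a$ first and agent $2$ prefers $d$ to $b$. At a special profile, let $g$ give $a$ to agent $3$, give agent $1$ his better object in $\{b,d\}$, and give the other to agent $2$. Elsewhere, let $g$ agree with TTC. At special profiles TTC gives $a$ to agent $1$, so $g\neq TTC$.

At a special profile, agent $3$ has his best object, agent $1$ does not envy agent $2$, and each of agents $1$ and $2$ finds his allotment at least as good as $b$. Hence $g$ satisfies \emph{pair efficiency}, \emph{internal fairness}, and the \emph{center lower bound}.

For \emph{strategy-proofness}, fix an agent. We may assume that the other two report as in a special profile, since otherwise he faces TTC.
\begin{itemize}
\item Agent $1$ always receives his reported favorite in $\{b,d\}$. Indeed, if he ranks $b$ or $d$ first, then TTC gives him that object.
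\item Agent $2$ receives $b$ under every report if agent $1$ prefers $d$ to $b$. Otherwise he always receives his reported favorite in $\{b,d\}$.
\item Agent $3$ always receives the object that he ranks first. If this is $b$, he obtains it by trading with agent $2$ at the second step of TTC.
\end{itemize}
So no agent gains by misreporting. \hfill$\diamond$
\end{example}

\section{Conclusion}\label{sec:con}

The proof of Theorem~\ref{thm} gives each property one task. \emph{Strategy-proofness} moves the losers to preferences with a common order, fairness confines them to the objects of their cycle, and \emph{pair efficiency} rules out any misallocation of those objects. The order in which the members of a cycle point to one another is never used in the uniqueness argument, which is why long cycles need no separate treatment.

\begin{thebibliography}{99}

\bibitem[Abdulkadiro\u{g}lu and S\"onmez(2003)]{AS}
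Abdulkadiro\u{g}lu, A. and T. S\"onmez (2003): ``School choice: A mechanism design approach,'' \emph{American Economic Review}, 93, 729--747.

\bibitem[Cheng and Feng(2025)]{CF}
Cheng, Y. and D. Feng (2025): ``On fairness of multi-center allocation problems,'' arXiv:2509.21812.

\bibitem[Demeulemeester and Klaus(2026)]{DK}
Demeulemeester, T. and B. Klaus (2026): ``Pairwise efficiency and monotonicity imply Pareto efficiency in (probabilistic) object allocation,'' arXiv:2508.05340.

\bibitem[Ekici(2024a)]{Ekici}
Ekici, \"O. (2024a): ``Pair-efficient reallocation of indivisible objects,'' \emph{Theoretical Economics}, 19, 551--564.

\bibitem[Ekici(2024b)]{EkiciMC}
Ekici, \"O. (2024b): Paper introducing multi-center allocation problems, cited here as reported in Cheng and Feng (2025).

\bibitem[Ekici and Sethuraman(2024)]{ES}
Ekici, \"O. and J. Sethuraman (2024): ``Characterizing the TTC rule via pair-efficiency: A short proof,'' \emph{Economics Letters}, 234, 111459.

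\bibitem[Goel and Tamura(2026)]{GT}
Goel, S. and Y. Tamura (2026): ``TTC domains,'' arXiv:2501.15422, version of November 2026.

\bibitem[Ma(1994)]{Ma}
Ma, J. (1994): ``Strategy-proofness and the strict core in a market with indivisibilities,'' \emph{International Journal of Game Theory}, 23, 75--83.

\bibitem[Morrill(2015)]{Morrill}
Morrill, T. (2015): ``Making just school assignments,'' \emph{Games and Economic Behavior}, 92, 18--27.

\bibitem[Roth(1982)]{Roth}
Roth, A. E. (1982): ``Incentive compatibility in a market with indivisible goods,'' \emph{Economics Letters}, 9, 127--132.

\bibitem[Sethuraman(2016)]{Seth}
Sethuraman, J. (2016): ``An alternative proof of a characterization of the TTC mechanism,'' \emph{Operations Research Letters}, 44, 107--108.

\bibitem[Shapley and Scarf(1974)]{SS}
Shapley, L. and H. Scarf (1974): ``On cores and indivisibility,'' \emph{Journal of Mathematical Economics}, 1, 23--37.

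\bibitem[Svensson(1999)]{Svensson}
Svensson, L.-G. (1999): ``Strategy-proof allocation of indivisible goods,'' \emph{Social Choice and Welfare}, 16, 557--567.

\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop}}\label{app}

The incentive argument is a version of the standard one \citep{Roth,AS}, and the verification of \emph{external fairness} follows \citet{CF}. Let $x=TTC(R)$.

\emph{Pair efficiency and internal fairness.} By (T1), if $i$ envies $j$, then $j$ leaves strictly before $i$. So envy is never mutual, and by (T2) nobody envies an agent whom he outranks.

\emph{Strategy-proofness.} Fix $j$ and $R_{-j}$. Consider the \emph{idle run} of the algorithm, in which $j$ points nowhere and hence never leaves. Let $M$ be the set of objects that have a directed path to $j$ at some step of this run. No vertex of such a path is on a cycle, and an arrow changes only when its head leaves. So the path persists, and no object of $M$ ever leaves in the idle run.

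Under any report of $j$, the actual run agrees with the idle run, apart from $j$'s arrow, until $j$ lies on a cycle. At that step all of $M$ is present, and every object on his cycle belongs to $M$. By (T1), he therefore receives his reported favorite in $M$. Since $M$ does not depend on his report, TTC is \emph{strategy-proof}. Moreover, $j$ can obtain any object on his cycle by ranking it first, so every agent on his cycle depends on him.

\emph{External fairness.} Suppose that $i$ envies $j$ and $x_j\in O_{c(i)}$. At the step at which $j$ leaves, $i$ is present and does not leave. The object $x_j$ points to the top remaining agent $k$ of $N_{c(i)}$, who is on $j$'s cycle and hence differs from $i$. So $k$ outranks $i$ and depends on $j$. \qed

\end{document}
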